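# Nice, Forgiving and Provocable on Every Connected Network: Synchronous Finite-State Opinion Dynamics for Repeated Social Dilemmas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear opinion dynamics can make mutual cooperation stable in a repeated social dilemma. However, mutual defection remains stable too, and stability does not show that an agent should want to follow the dynamics. We construct a deterministic, synchronous, discrete-time opinion rule with neither shortcoming. For a tolerance $\varepsilon\in(0,1]$, each agent holds one of $O(\varepsilon^{-2})$ opinions and two attention pointers to neighbors, and it has no global knowledge of the network. On every connected undirected network of $N$ agents, the rule reaches permanent full cooperation from every initial state within $O(N^2/\varepsilon)$ rounds. In every linear public goods game with multiplier at least $1+\varepsilon$, and from every state, no single agent can raise its long-run average payoff by any combination of defecting and misreporting opinions. The same holds for networked prisoner's dilemmas under a corresponding payoff bound. The construction uses an aperiodic tiling as a distributed timer. We also prove that unbounded time scales are unavoidable: under any forgiving and provocable rule of this class, a permanent defector on a ring causes oscillations whose period grows without bound with $N$.

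## I. Introduction

Axelrod attributed the success of Tit-for-Tat to its being nice, forgiving, provocable and clear [1]. On a large network, forgiveness and provocability come into conflict. A public good is shared among everyone, so retaliation by a few neighbors costs a defector very little, and punishment must travel far. But a wave of punishment that can cross any network threatens to run around a cycle forever. An agent with bounded memory cannot count how far the wave has come. Any message saying that a punishment is old and may be ignored can be forged by the defector.

Park, Bizyaeva, Kawakatsu, Franci and Leonard [2] approached reciprocity by letting agents observe one another's *opinions* over a network, using the nonlinear dynamics of [3]. They proved conditions for the bistability of mutual cooperation and mutual defection. They observed nice, forgiving and provocable behavior in two-agent simulations, and they proposed designing attention feedback to elicit cooperation. In later models that couple opinions with actions, the outcome also depends on the initial opinions [4], [5]. This leaves a basic question. Can one local rule for opinions and attention elicit cooperation from every initial state, on every network, while being in each agent's interest to follow?

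Our first contribution is a positive answer in synchronous discrete time, on connected undirected networks, against unilateral deviations. The rule uses no identifiers, randomness, calendar time or bound on the number of agents. Its set of opinions is finite and independent of the network. For long-run average payoffs it is an equilibrium from every state, in all pairwise additive dilemmas whose ratio of temptation to penalty is at most $1/\varepsilon$. The agents may be heterogeneous and have many strategies, and the game network need not be related to the observation network.

Our second contribution is a set of limits on all rules of this class. Some exploitation must be tolerated, recovery on a ring takes at least linear time, and on large rings the response to a permanent defector cannot be a steady state.

In the theory of repeated games, contagious punishment goes back to Kandori [6], who also stressed the importance of returning to cooperation. Ellison [7] obtained such a return using public randomization. On monitoring networks, maximal cooperation is sustained by grim trigger strategies, which never return [8]. The public goods strategy of Murase and Baek [9] observes all players and remembers $2N-1$ rounds. The closest game-theoretic work is that of Nava and Piccione [10], who construct equilibria of local two-action games that return to cooperation. Their agents need no communication, but they observe everyone who affects their payoff. Our agents exchange opinions and must deter defectors at any distance.

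Recovery from every state is Dijkstra's self-stabilization [11]. Itkis and Levin [12] stabilize networks of finite automata with pointers by means of aperiodic sequences; see [13] for recent work on networks with a distinguished node. In those works the faults eventually stop, whereas our deviator may lie forever. Our tiles use the dyadic hierarchy of Robinson [14] in the 2-adic form of Levin [15], with three families of lines as in [16]. Running deterministic aperiodic tiles as an automaton is due to Kari [17], and broadcast with feedback is classical [18]. The new ingredients are a timer whose duration grows linearly with distance *for every input*, and a leaderless procedure for ending punishment. To our knowledge, no earlier rule combines global recovery with resistance to a lying agent using memory independent of $N$. The proofs use no external results.

Section II defines the games and the required properties. Section III gives the rule, and Section IV states the theorems and applies them. Section V discusses what remains open. All proofs are in the Appendix.

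## II. Opinion Dynamics in Games

There are $N\ge2$ agents. Each has a finite set of strategies containing a cooperative strategy $C$ and a punishing strategy $D$. Any strategy other than $C$ counts as a defection. The payoff of agent $i$ is pairwise additive:
$$
\pi_i(s)=\sum_{k\ne i}g_{ik}(s_i,s_k).\tag{1}
$$
This is the heterogeneous form suggested in [2, Remark 1]. Write $\pi_i^C$ for the payoff under full cooperation. Define the *temptation* and the *penalty* by
$$
\tau_{ik}=\max_s g_{ik}(s,C)-g_{ik}(C,C),\qquad 
\lambda_{ik}=g_{ik}(C,C)-\max_s g_{ik}(s,D).
$$
Our equilibrium results assume that
$$
\varepsilon\,\tau_{ik}\le\lambda_{ik}\qquad\text{for all }i\ne k.\tag{2}
$$

**Example 1 (Prisoner's Dilemma).** Agents play a prisoner's dilemma with $p_{DC}>p_{CC}>p_{DD}>p_{CD}$ on each edge of a game graph $\hat G$, using one action on all their edges. On an edge, $\tau_{ik}=p_{DC}-p_{CC}$ and $\lambda_{ik}=p_{CC}-p_{DD}$. For other pairs both vanish.

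**Example 2 (Public Goods Game).** Agent $i$ contributes $q_i$, chosen from finitely many levels between $0$ (strategy $D$) and $\bar q$ (strategy $C$). It receives $\bar q-q_i+\frac\rho N\sum_kq_k$, where $1<\rho<N$. Up to a constant, this is (1) with $g_{ik}=\frac\rho Nq_k-\frac{N-\rho}{N(N-1)}q_i$. Hence
$$
\tau_{ik}=\bar q\,\frac{N-\rho}{N(N-1)},\qquad\lambda_{ik}=\bar q\,\frac{\rho-1}{N-1}.
$$

### A. Why Attention Alone Cannot Elicit Cooperation

With two strategies, the model of [2] for the relative opinion $z_i$ in favor of cooperation is
$$
\dot z_i=-d_i\Big(z_i-u_i\sum_kS(A_{ik}z_k)-\tfrac12(U_{i1}-U_{i2})\Big).
$$
Here $d_i>0$, $S$ is odd and increasing, and $U_{i1}<U_{i2}$ in a dilemma. Suppose that $A_{ik}\ge0$ and that all opinions start negative. At the first time some $z_i$ reached zero we would have $\dot z_i<0$, which is impossible. So no continuous attention signals $u_i(t)\ge0$ can make any agent favor cooperation.

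We therefore keep the information structure of [2], in which agents observe their neighbors' internal states, but allow an opinion to express more than a preference.

### B. Finite-State Rules

Agents observe one another over a connected undirected graph $G$, in rounds $t=0,1,\dots$. An agent's *state* consists of an opinion from a finite set and a fixed number of attention *pointers*. Each pointer is empty or designates a neighbor. The opinion determines whether the agent plays $C$ or $D$.

In each round an agent sees each neighbor's action and opinion, and which of that neighbor's pointers designate it. All agents then update simultaneously by the same deterministic *rule*. Each agent breaks ties using a fixed private ordering of its neighbors. We date a change by the first round in which its result is displayed.

A *deviator* chooses its actions arbitrarily and may show different, false states to different neighbors. Only its action is observed truthfully. Let $y_i(t)=1$ if agent $i$ defects in round $t$, and $y_i(t)=0$ otherwise. We call a rule

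- **nice** if, when all agents follow it, a round of full cooperation is always followed by another;
- **forgiving within $T_0$ rounds** if, when all agents follow it from any initial state, all cooperate in every round $t\ge T_0$;
- **$\varepsilon$-provocable** if there are constants $B_{ik}$ such that, for every initial state, every behavior of a single deviator $i$, every $k\ne i$ and every $T$,
$$
\sum_{t<T}y_i(t)\big(1-y_k(t)\big)\le\varepsilon\sum_{t<T}y_k(t)+B_{ik}.\tag{3}
$$

The left side of (3) counts the rounds in which $i$ *exploits* $k$. It is essential that $\varepsilon$ does not grow with the distance between them.

## III. The Opinion-Attention Rule

Fix $\varepsilon\in(0,1]$, and set $H=\lceil2/\varepsilon\rceil$ and $K=14H$. The rule has two layers. The *punishment layer* spreads defection, and a wave that has traveled $n$ steps holds an agent in defection for at least $2Hn$ rounds. The *truce layer* arranges for agents whose hold has expired to resume cooperation within one round of their neighbors. Each layer uses one copy of the following timer.

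### A. Tiles and Relays

A *tile* has fields
$$
e,f,c,w\in\mathbb Z_2,\qquad a,b\in\mathbb Z_4,\qquad\alpha,\beta\in\{*,1,3\},
$$
where $*$ means "not yet known". Tiles occupy sites $(n,j)$, with column $n$ and row $j$.

To form the tile at $(n,j)$, take

- $(e,f,a,\beta)$ from the lower site $(n,j-1)$,
- $(b,\alpha)$ from the left site $(n-1,j)$,
- $(c,w)$ from the diagonal site $(n-1,j-1)$, or $(0,0)$ if that site is missing.

If the left site is missing, the attempt fails unless $w=1$, in which case we use $(b,\alpha)=(a,*)$. Add $1$ to $f$ and apply one of three mutually exclusive cases:

| Type | Condition on the inputs | Update |
|---|---|---|
| AB | $a$ and $b$ even | add $1$ to $a$ and to $b$ |
| A | $a$ odd and $c=1$ | add $1$ to $a$; set $c=0$ |
| B | $b$ odd and $c=0$ | add $1$ to $b$; set $c=1$ |

The attempt fails if no case applies, or if the updated values violate one of these tests.

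- **(T1)** The left tile, if present, has parity fields $(e+1,f)$. If $e=1$ then $a$ has advanced, and if $f=1$ then $b$ has advanced.
- **(T2)** In type AB, $\alpha\in\{*,a\}$ and $\beta\in\{*,b\}$.
- **(T3)** In type B with $b=2$, $\alpha\in\{*,2a+1\}$. In type A with $a=2$, $\beta\in\{*,2b+1\}$.

Finally, in type AB set $(\alpha,\beta)=(a,b)$. Reset $w$ to $0$ unless the type is AB and $a=b$.

The *bottom tile* of parity $e$ has $f=a=b=c=0$, $\alpha=\beta=*$ and $w=1-e$.

A *relay* computes one column of tiles. It is either *off* or *running*. A running relay holds a tile, a stored pair $(c,w)$, a clock modulo $K$ and a pointer.

To *start* a relay on a neighbor, point to that neighbor and set the clock to $0$. Take the bottom tile whose parity $e$ is opposite to the neighbor's, and store the neighbor's $(c,w)$. If the neighbor shows no tile, use $e=1$ and store $(0,0)$.

To *update* a relay, first erase its pointer if the designated relay is off. Then advance the clock. When the clock returns to $0$, try to form a new tile from the relay's own tile (lower), the designated tile (left) and the stored pair (diagonal). Then store the designated tile's $(c,w)$. With an empty pointer, the left tile is missing and $(0,0)$ is stored. If the attempt fails, the relay goes off and loses its pointer.

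A *source* is a special running relay that has no pointer and never goes off. It starts with the bottom tile of parity $0$. Every $K$ rounds it adds $1$ to $f$ and sets $(c,w)=(1,0)$.

A *chain* is a sequence of relays $1,2,\dots$ started in consecutive rounds, each on the preceding one. Relay $1$ may be started on any neighbor.

**Lemma 1 (Relays).** *Suppose that the relays concerned are updated as above and are not restarted while running.*

**i)** *If relay $1$ of a chain is started on a source one round after that source was started, then no relay of the chain goes off.*

**ii)** *Whatever relay $1$ reads, relay $n$ of a chain runs for at least $2Hn$ rounds.*

**iii)** *Among $N$ relays in arbitrary states, a relay whose path of pointers does not lead to a source goes off within $O(KN)$ rounds.*

### B. The Punishment Layer

An agent is *calm*, *hot*, *cool* or in *grace*. It defects when hot or cool and cooperates otherwise. Its first relay runs exactly when it is hot, and is never a source.

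- **(P1)** A calm agent that sees a neighbor defect becomes hot and starts its first relay on such a neighbor. We say that this neighbor *ignites* it.
- **(P2)** A hot agent updates its first relay and becomes cool when the relay goes off.
- **(P3)** A cool agent enters grace if the truce layer makes it reborn in the same update.
- **(P4)** An agent in grace becomes calm.

Otherwise this layer is unchanged. In particular, the truce layer cannot shorten a hot period.

### C. The Truce Layer

An agent whose second relay is running also has a *phase* in $\{0,1,2,3,4\}$. It is a *root* if this relay is a source. The neighbor designated by the relay is the agent's *parent*, and the neighbors whose second relays designate the agent are its *children*. The *legal* pairs of (parent phase, child phase) are
$$
(1,0),(1,1),(1,2),(2,2),(3,2),(3,3),(3,4),(4,4),(0,3),(0,4).\tag{4}
$$

To be *reborn* is to take phase $0$ and restart the second relay, either as a source or on a neighbor. Each agent applies the first of the following cases that holds.

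- **(R1)** If its second relay is off, it is reborn as a root.
- **(R2)** If its phase is $3$ or $4$ and a neighbor has phase $0$, it is reborn as a child of such a neighbor.
- **(R3)** If it is a root in phase $4$, it is reborn as a root.
- **(R4)** Otherwise it erases its pointer unless it forms a legal pair with its parent, and it updates the relay. If the relay is still running, the phase advances by one step under the following conditions:
  - $0\to1$ always;
  - $1\to2$ if all its children have phase $2$;
  - $2\to3$ if it is a root or its parent has phase $3$;
  - $3\to4$ if it is cool, all its neighbors have phase $3$ or $4$, and all its children have phase $4$.

Thus a root broadcasts a truce (phases $0$ and $1$), learns that the broadcast has ended (phase $2$), and opens its tree to other broadcasts (phase $3$). It then waits until its whole tree is ready for another truce (phase $4$). A broadcast that reaches an open tree too early climbs that tree and removes its root. After initial inconsistencies are cleared no roots are created, so only finitely many truces can be premature.

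**Remark 1.** The rule has $O(K^2)=O(\varepsilon^{-2})$ opinions and two pointers. For bounded degree it is a fixed Boolean map. By disjunctive normal form, one round can then be computed by two updates of the form $z_{ij}^+=\theta_{ij}+\sum_{k,l}\operatorname{sign}(A_{ik}^{jl}z_{kl})$, on finitely many auxiliary binary topics. This is the sampled, infinite-gain form of saturated opinion exchange with cross-topic weights [2], [3]. We do not claim a smooth continuous-time realization.

## IV. Global Analysis

**Theorem 1 (Reciprocity on every network).** *Let $0<\varepsilon\le1$. On every connected undirected graph with $N\ge2$ agents, the rule of Section III is*

**i)** *nice;*

**ii)** *forgiving within $C_0N^2/\varepsilon$ rounds, where $C_0$ is an absolute constant;*

**iii)** *$\varepsilon$-provocable, with $B_{ik}=2\operatorname{dist}(i,k)$.*

Theorem 1 does not involve payoffs. The next theorem shows that following the rule is rational.

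**Theorem 2 (Equilibrium).** *In the setting of Theorem 1, let the payoffs satisfy (1) and (2).*

**i)** *From every state, if all agents follow the rule, agent $i$ has long-run average payoff $\pi_i^C$. If only $i$ deviates, its total payoff in the first $T$ rounds is at most*
$$
T\pi_i^C+2\sum_{k\ne i}\tau_{ik}\operatorname{dist}(i,k).
$$

**ii)** *If all agents start calm, the rule is a Nash equilibrium of the discounted game for every discount factor $\delta<1$ with $1-\delta\le\varepsilon/(16\operatorname{diam}G)$.*

Every history, including one with many past deviators, leaves the agents in some state. By part i), continuing to follow the rule is then optimal for long-run average payoffs, whatever an agent believes about the others' states. In this sense the equilibrium is perfect.

**Corollary 1 (Prisoner's dilemma).** *If $\varepsilon(p_{DC}-p_{CC})\le p_{CC}-p_{DD}$, then Theorem 2 holds for every game graph $\hat G$ and every connected observation graph $G$.*

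**Corollary 2 (Public goods game).** *If $\rho\ge1+\varepsilon$, then Theorem 2 holds for every $N>\rho$, every connected $G$ and any finite number of contribution levels. A deviator's total payoff never exceeds its payoff under full cooperation by more than $2\bar q\operatorname{diam}G$.*

Both follow by substituting Examples 1 and 2. For $\rho=2$, the value simulated in [2], the single rule with $\varepsilon=1$ serves populations of every size.

The last theorem applies to all rules in the class of Section II-B.

**Theorem 3 (Limits).** *Suppose that a rule is forgiving and $\varepsilon$-provocable on every connected graph, for some $\varepsilon\ge0$. Let $Q$ be the number of states of an agent of degree two.*

**i)** *Necessarily $\varepsilon>0$.*

**ii)** *On a ring of $N$ agents, forgiveness takes at least $\lfloor N/2\rfloor$ rounds from some state.*

**iii)** *On a ring with consistently ordered neighbors, let one agent defect forever while displaying a constant state. The eventual period $p$ of the other agents' joint state satisfies $3Q^{2p}\ge N-2$.*

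So a rule that meets a permanent defector by settling into a punishing steady state, or into an oscillation of bounded period, cannot work at all sizes.

## V. Final Remarks

Local exchange of finitely many opinions can make cooperation both globally attracting and self-enforcing, with a single parameter that depends on the payoffs and not on the network.

The rule is a designed one, and we do not propose it as a description of human behavior. It assumes synchronous rounds and a designated cooperative strategy. The incentive results concern one deviator and noiseless observation. With discounting, we prove Nash equilibrium only from a calm start.

Three questions remain open: the optimal recovery time between $N$ and $N^2$, resistance to coalitions, and whether a smooth opinion-attention flow with bounded states can achieve the same guarantees.

## Appendix

### Proof of Lemma 1

Let $\nu(n)$ be the exponent of $2$ in $n$, called its *level*. Put $\nu(0)=\infty$ and read $\lfloor x/2^\infty\rfloor$ as $0$. A tile at $(n,j)$, with $n\in\mathbb Z$ and $j\ge0$, is *standard* if, in the appropriate moduli,
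$$
(e,f)=(n,j),\qquad a=\Big\lfloor\frac j{2^{\nu(n)}}\Big\rfloor,\qquad b=\Big\lfloor\frac n{2^{\nu(j)}}\Big\rfloor,\qquad c=\Big\lfloor\frac j{2^{\nu(n-j)}}\Big\rfloor,
$$
and the remaining fields satisfy:

- $w=1$ exactly when $2j+1<2^{\nu(n-j)}$;
- $\beta=n/2^{\nu(n)}$ if $j\ge2^{\nu(n)}$, and $\beta=*$ otherwise;
- $\alpha=*$, or $j\ge1$ and $\alpha=j/2^{\nu(j)}$.

Bottom tiles are standard in row $0$, and a source displays the standard column $0$.

*Standard inputs produce a standard tile.* Let $j\ge1$. Two of $\nu(n),\nu(j),\nu(n-j)$ have a common value $\ell$, and the third is larger.

- If $\nu(n)=\nu(j)$, the inputs $a=j/2^\ell-1$ and $b=n/2^\ell-1$ are even. The type is AB.
- If $\nu(n)<\nu(j)$, the inputs $a$ and $c$ are given by the odd number $j/2^\ell-1$. The type is A.
- If $\nu(n)>\nu(j)$, the input $b=n/2^\ell-1$ is odd and $c=j/2^\ell-1$ is even. The type is B.

Call these the *standard types*. In each case the update produces the standard $a,b,c$, and (T1) and (T2) hold. In type B, $b=2$ means that $\nu(n)=\ell+1$, so $j/2^\ell\equiv2a+1\pmod4$. Together with the symmetric statement for type A, this gives (T3). The updated $\alpha,\beta$ are standard because the first AB site of column $n$ is in row $2^{\nu(n)}$.

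On a diagonal with $\nu(n-j)=l\ge1$, the sites with $1\le j<2^{l-1}$ have type AB and $a=b$, while the site with $j=2^{l-1}$ has $a\ne b$. If $l=0$, then $w=0$ throughout. So $w$ is also updated correctly.

On the main diagonal $n=j$, the inputs satisfy $a=b$ and $w=1$. There the result is standard even if the left tile is missing.

In a chain, relay $n$ attempts its $j$th tile one round after relay $n-1$ does. The chain therefore computes an array by the tile rule. Column $n$ has tiles in rows $0,\dots,h(n)$, possibly with $h(n)=\infty$, and the relay runs for $K(h(n)+1)$ rounds.

**i)** Column $0$ and row $0$ are standard, so every attempt succeeds.

**ii)** Since $K=14H$, it suffices to prove that $h(n)+1\ge n/7$. Later columns do not affect earlier ones, so we may take the chain to be infinite.

Consider the wedge of sites with $n>j$. The lower and diagonal inputs of a wedge site lie in the wedge. Say that rows $0,\dots,j$ are *good* if all their wedge sites are present and, for some shift $m$, each such site $(n,j')$ carries a standard tile for $(n+m,j')$. Row $0$ is good. If rows $0,\dots,j$ are good for every $j$, then $h(n)\ge n-1$ and we are done.

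Otherwise let $j\ge1$ be the first index for which goodness fails, and fix a shift $m$ for the rows below $j$. Let $P$ be the least power of two with $P\ge2j$, so that $P<4j$. The standard rows below $j$ have period $P$. We may therefore change $m$ by multiples of $P$.

*Row $j$ has a missing site in some column $n_0\in[j,3j]$.* Suppose not, and let $\ell=\nu(j)$. In columns $j+1,\dots,3j$ the lower and diagonal inputs are standard. They determine whether the type is A, and $b$ advances exactly when it is not. Hence $b$ differs from its standard value by a constant $\Delta\in\mathbb Z_4$ along this stretch. Since $2j\ge2^{\ell+1}$, the stretch contains a column with $\nu(n+m)=\ell$ and, if $\ell\ge1$, one with $\nu(n+m)=\ell-1$.

If $\ell=0$, then (T1) forces type AB at a column with $n+m$ odd, so $\Delta$ is even. If $\ell\ge1$, then at a column with $\nu(n+m)=\ell-1$ the type is A, with $a=2$ and $\beta\ne*$. Now (T3) forces $\Delta$ to be even. In both cases all types along the stretch are standard.

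Take the first AB site of the stretch. Test (T2) shows that the value of $\alpha$ entering the stretch was standard. If $j>2^\ell$, then $\beta$ is already set at that site, and (T2) gives $\Delta=0$. If $j=2^\ell$, then $P=2^{\ell+1}$, and replacing $m$ by $m+P$ changes the standard $b$ by $2$. So we may again assume that $\Delta=0$. Row $j$ thus enters the wedge with standard values and remains standard forever. This contradicts the choice of $j$.

*The array grows again.* For $n>j$, the diagonal input at $(n,j)$ has $w=1$ exactly when $P$ divides $n+m-j$. Let $n_1$ be the first such column after $n_0$. Then $n_1\le n_0+P<7j$, and row $j$ is missing in columns $n_0,\dots,n_1-1$.

Change $m$ so that $n_1+m=j$. The site $(n_1,j)$ now lies on the shifted main diagonal, so it receives a standard tile. By induction on $q\ge0$, the site $(n_1+q-1,j+q)$ is missing and all sites $(n,j+q)$ with $n\ge n_1+q$ are standard. Indeed, in the next row the site in column $n_1+q$ lacks both its left and its diagonal input, and the site after it lies on the main diagonal.

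For $n\ge n_1$ this gives $h(n)\ge j+n-n_1\ge n/7$. For $n<n_1$, the good rows give $h(n)+1\ge\min(n,j)\ge n/7$.

**iii)** We first show that the tests force the standard types. Consider a square of present tiles, each correctly formed from its three inputs.

*Claim.* For each $\ell\ge0$, after a translation of coordinates, every site outside $2^{\ell+1}\mathbb Z^2$ at distance at least $16\cdot2^\ell$ from the boundary has its standard type.

For $\ell=0$, use (T1) to choose coordinates with $(e,f)\equiv(n,j)$. A site with both coordinates odd advances both counters, so it has type AB. At the next site of an odd column, $a$ advances from an odd value, so the type is A. Odd rows are symmetric.

Assume the claim for $\ell$. Along a row of level $\ell$, the counter $b$ advances every $2^\ell$ sites and is odd at the AB sites. By (T2), it has the same value at all AB sites of any one column of level $\ell$. After a horizontal translation by $0$ or $2^{\ell+1}$, which preserves the claim for $\ell$, the counter $b$ is therefore standard on all rows of level $\ell$. A vertical translation likewise makes $a$ standard on all columns of level $\ell$. After its first AB site, a row $j$ of level $\ell$ then carries $\alpha=j/2^\ell$.

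A column of level $\ell+1$ meets such a row in type B with $b=2$. There (T3) gives
$$
a\equiv\lfloor j/2^{\ell+1}\rfloor\pmod2.
$$
Let $j_0$ be a multiple of $2^{\ell+1}$. In this column the parity of $a$ differs between rows $j_0-2^\ell$ and $j_0+2^\ell$. All sites between them have type B, except possibly the one in row $j_0$. So $a$ advances in row $j_0$, to a value with the parity of $j_0/2^{\ell+1}$. The type is AB if this parity is odd and A if it is even, which is the standard type. Rows of level $\ell+1$ are symmetric. The argument uses an additional margin of less than $16\cdot2^\ell$, which proves the claim.

Now suppose that $L\le N$ running relays form a pointer cycle. Index them periodically, with $v_n$ pointing to $v_{n-1}$. Choose rounds $s_n$ in which the clock of $v_n$ is $0$, with $1\le s_n-s_{n-1}\le K$. Place at $(n,j)$ the tile that $v_n$ displays in round $s_n+Kj$. As long as all the relays run, this array obeys the tile rule away from its first row and column.

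We have $s_{n+L}=s_n+K\omega$ for some fixed $\omega$ with $1\le\omega\le L$. So the array has period $(L,-\omega)$. Choose $\ell$ with $L<2^\ell\le2L$. After $O(KL)$ rounds the array contains a square whose side is any prescribed constant multiple of $2^\ell$.

By the claim, sites near the center that are congruent to $(2^\ell,2^\ell)$ and $(2^\ell,0)$ modulo $2^{\ell+1}$ have different types. Their translates by $(L,-\omega)$ both have coordinate levels $\nu(L)$ and $\nu(\omega)$, which are less than $\ell$. So the translates have the same type, contradicting periodicity. Hence some relay of the cycle goes off within $O(KL)$ rounds.

Finally, a non-source relay without a pointer fails by its second attempt. A relay therefore goes off at most $2K$ rounds after the one it designates. A pointer path that does not lead to a source ends in a cycle, an off relay, or a non-source relay without a pointer. It contains at most $N$ relays, and the bound follows. ∎

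### Proof of Theorem 1

**i)** If all agents cooperate, each is calm or in grace. All are calm in the next round.

**iii)** Fix the deviator $i$. Define the *depth* of an ignition of another agent in round $t$ recursively. If its igniter is not $i$ and was itself ignited in round $t-1$, the depth is one more than the depth of that ignition. Otherwise it is $1$. By Lemma 1 ii), an ignition of depth $n$ is followed by at least $2Hn$ hot rounds.

Suppose that an agent other than $i$ cooperates throughout the rounds $[s,t)$. It is calm in $[s+1,t)$, so
$$
\text{all its neighbors cooperate throughout }[s+1,t-1).\tag{5}
$$

Fix $k\ne i$ and let $r=\operatorname{dist}(i,k)$. A *run* is a maximal interval $I=[s,t)$ in which $k$ cooperates. Put $\mu_I=\min(|I|,2r)$. Applying (5) along a shortest path shows that $i$ cooperates throughout $[s+r,t-r)$. So $k$ is exploited only in the first $r$ and the last $r$ rounds of $I$, and at most $\mu_I$ times in all. In an infinite run, only the first $r$ rounds can be exploited.

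The ignition that ends a finite run has depth at least $\min(|I|/2,r)$. We prove this for all agents by induction on $r$. It is clear if $r=1$ or $|I|\le2$. Otherwise the igniter is not $i$. By (5), it cooperated throughout the nonempty interval $[s+1,t-1)$, and it defects in round $t-1$. It was therefore ignited in round $t-1$, after a run of length at least $|I|-2$. Its distance from $i$ is at least $r-1$. Reading $r$ as a lower bound on the distance, the induction applies.

Consequently $k$ defects throughout the *block* $[t,t+H\mu_I)$. Blocks of different runs are disjoint. The runs whose blocks end by time $T$ contribute at most $H^{-1}\sum_{t<T}y_k(t)$ exploited rounds. At most one other run starts before $T$, and it contributes at most $2r$. This proves (3).

**ii)** Now all agents follow the rule. In Steps 1 to 4, "relay" and "pointer" refer to the truce layer unless stated otherwise.

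*Step 1: From round $1$ on, every pointer either designates an off relay or forms a legal pair.* A new pointer designates an agent that had phase $0$. The new pair is therefore $(1,0)$, unless that agent's relay has gone off.

A surviving pointer formed a legal pair in the preceding round. If both relays are still running, the possible changes are as follows.

| Before | After |
|---|---|
| $(1,0)$ | $(1,1)$ |
| $(1,1)$ | $(1,1),(1,2)$ |
| $(1,2)$ | $(1,2),(2,2)$ |
| $(2,2)$ | $(2,2),(3,2)$ |
| $(3,2)$ | $(3,3),(0,3)$ |
| $(3,3)$ | $(3,3),(3,4),(0,3),(0,4)$ |
| $(3,4)$ | $(3,4),(4,4),(0,4)$ |
| $(4,4)$ | $(4,4),(0,4)$ |

From $(0,3)$ and $(0,4)$ the child is reborn, so its pointer is new. All the resulting pairs are in (4).

A *life* of an agent lasts from round $0$, or from a rebirth, until its next rebirth. A life is *clean* if it begins in a round $t\ge1$, either as a root or as a child of a clean life.

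The relay of a clean life never goes off. Indeed, argue by induction from the root. Step 1 shows that the life keeps its pointer. When its parent is reborn, legality puts the child in phase $3$ or $4$, and (R2) ends the child's life before its relay is updated again. So the relay reads only the parent's life, and Lemma 1 i) applies.

*Step 2: In either layer, chains have fewer than $2N$ members.* Suppose that $v_1,\dots,v_{2N}$ is a chain.

In the punishment layer, each $v_n$ with $n\ge N$ runs for at least $2HN>N$ rounds. All $N+1$ of these are then running when $v_{2N}$ starts. This is impossible, since each agent has one relay in the layer.

In the truce layer, regard the $v_n$ as lives. While $v_n$, with $n\ge2$, has phase $0$ or $1$ and keeps its pointer, Step 1 shows that $v_{n-1}$ has phase $1$ or has just gone off from phase $0$ or $1$. By induction on $n$, no restart of an earlier member affects the relay of $v_n$ during these phases. So Lemma 1 ii) applies to it during these phases.

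Suppose that some $v_n$ with $N\le n<2N$ leaves phases $\{0,1\}$ by the time $v_{2N}$ starts, and take the earliest such departure. Its relay cannot have gone off, by Lemma 1 ii). It cannot have advanced to phase $2$, because its child $v_{n+1}$ still had phase $0$ or $1$. It cannot have been reborn directly from these phases. So there is no such departure, and $N+1$ lives coexist, which is impossible.

It follows that every ignition has depth less than $2N$, and that every clean life is fewer than $2N$ generations from its root. An unclean life that begins in round $t\ge1$ is the last member of a chain of $t$ lives. Hence no unclean life begins in round $2N$ or later.

*Step 3: Few rebirths are premature.* A *deposition* is the rebirth of a root as a child. An *event* is a deposition or the end of an unclean life.

After round $2N$, at most $N$ unclean lives end. The number of roots increases only through (R1), which ends an unclean life. So there are at most $2N$ depositions, and at most $3N$ events, after round $2N$.

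Call a rebirth *regular* if it ends a clean life in phase $4$. We claim that every other rebirth lies within $2N$ rounds of an event. It suffices to consider a clean life that ends from phase $3$. If it is a root, this is a deposition. Otherwise, in its last round $t$, it forms the pair $(0,3)$ or $(3,3)$ with its parent.

- In the first case, the parent was reborn in round $t$. By the table, it was reborn from phase $3$.
- In the second case, the parent cannot advance to phase $4$ in round $t+1$. Either it is reborn in that round, or it then sees its former child in phase $0$ and is reborn in round $t+2$.

So the parent's life also ends from phase $3$, within one round of the child's. Following parents to the root proves the claim.

Let $W\ge1$. Among $3N+1$ consecutive intervals of $W+4N+1$ rounds after round $2N$, one contains no event. Its middle part is an interval
$$
J=[s,s+W],\qquad s+W=O\big(N(W+N)\big),\tag{6}
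$$
in which every rebirth is regular.

*Step 4: At a regular rebirth the agent enters grace, and each neighbor is reborn within one round.* Let $v$ be regularly reborn in round $t$. Its life was clean, so it reached phase $4$ through (R4). When it qualified for that step, it was cool and all its neighbors had phase $3$ or $4$. It stays cool until its rebirth, so it enters grace.

If a neighbor had been reborn after that moment and before round $t-1$, then (R2) would have ended the life of $v$ before round $t$. A neighbor not yet reborn in round $t$ has phase $3$ or $4$, or its relay is off. It is therefore reborn in round $t+1$.

*Step 5: There is a bound $W_1=O(KN)$ such that, if some agent defects in round $t\ge1$, then a rebirth occurs in $[t,t+W_1]$.* Suppose that there is no rebirth in this interval. Then no agent has phase $0$ or is in grace, and no second relay is off before the last round. By Lemma 1 iii), for $W_1$ large enough the parent pointers form a fixed forest whose roots are sources.

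No agent stops defecting, so all defect within $N$ rounds. By Lemma 1 iii), applied to the punishment layer, all are cool $O(KN)$ rounds later.

By legality, phase $1$ disappears from the leaves upward within $N$ rounds. Phase $2$ then disappears from the roots downward within $N$ rounds. Once all agents are cool and have phase at least $3$, phase $4$ reaches the roots within $N$ rounds. Then (R3) causes a rebirth, a contradiction.

*Step 6: Cooperation is reached.* Take $W=2W_1+6N$ in (6), and suppose that some agent defects in every round of $J$.

By Step 5, there is a rebirth in $[s+N,s+N+W_1]$. By Step 4 and connectedness, every agent is in grace in some round of $(s,t_1)$, where $t_1=s+2N+W_1$.

Suppose that $u$ ignites $v$ in a round $t\in J$ with $t>t_1$. Let $t_0$ be the last round before $t$ in which $v$ was in grace. Then $s<t_0\le t-2$, and $v$ is calm throughout $[t_0+1,t-1]$. By Step 4, $u$ is in grace in some round of $[t_0-1,t_0+1]$. It defects in round $t-1$, and grace is followed by a calm round. So $u$ was ignited in some round of $[t_0+1,t-1]$. Had this happened before round $t-1$, agent $v$ would have been ignited before round $t$. Hence $u$ was ignited in round $t-1$.

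An ignition in $J$ in round $t_1+2N$ or later would therefore have depth at least $2N$. By Step 2, there is none.

By Steps 5 and 4 again, there is a rebirth in $[t_1+3N,t_1+3N+W_1]$, and every agent is in grace within $N-1$ rounds of it. None is ignited afterwards in $J$. So all agents cooperate in round $s+W=t_1+4N+W_1$, a contradiction.

Thus all agents cooperate in some round of $J$, and by part i) they do so forever. By (6), this happens within $O(KN^2)=O(N^2/\varepsilon)$ rounds. ∎

### Proof of Theorem 2

An agent $k$ that follows the rule plays $C$ or $D$. By (2), in every round,
$$
g_{ik}(s_i,s_k)-g_{ik}(C,C)\le\tau_{ik}\,y_i(1-y_k)-\lambda_{ik}\,y_k\le\tau_{ik}\big(y_i(1-y_k)-\varepsilon y_k\big).\tag{7}
$$

**i)** The first assertion follows from Theorem 1 ii). For the second, sum (7) over $k$ and $t<T$, and apply Theorem 1 iii), noting that $\tau_{ik}\ge0$.

**ii)** Following the rule from a calm start yields $\pi_i^C$ in every round. By (7), it suffices to prove for each $k\ne i$ that
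$$
\sum_t\delta^ty_i(t)(1-y_k(t))\le\varepsilon\sum_t\delta^ty_k(t).\tag{8}
$$

Use the runs and blocks from the proof of Theorem 1 iii). That argument involves only the punishment layer, so we may extend the play to negative rounds with all agents calm. The first run is then infinite to the left. Call a run *long* if its length is at least $2r$.

Charge the exploited rounds to blocks as follows.

- Those of a run that is not long go to its own block.
- Those among the last $r$ rounds of a long run go to its own block.
- Those among the first $r$ rounds of a long run go to the block of the preceding long run.

The first run is long and has no first rounds, so every exploited round is charged.

A block $[t,t+H\mu)$ receives at most $\mu$ rounds, none earlier than $t-2r$. Their discounted weight is at most $\mu\delta^{t-2r}$. The block itself has weight at least $H\mu\delta^{t+2rH}$. Since $H+1\le4/\varepsilon$, the assumption on $\delta$ gives
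$$
\delta^{2r(H+1)}\ge1-2r(H+1)(1-\delta)\ge\tfrac12.
$$
The ratio of the two weights is therefore at most $2/H\le\varepsilon$. Summing over blocks proves (8). ∎

### Proof of Theorem 3

**i)** Suppose that $\varepsilon=0$, and take two agents. For a state $q$, let $\Phi(q)$ be the largest number of rounds in which an opponent can exploit an agent starting in $q$. It is finite by (3).

The value of $\Phi$ never increases along a transition. It drops by at least one if the agent cooperates while the opponent defects. So a state minimizing $\Phi$ prescribes defection, and all its successors also minimize $\Phi$. Two agents started in such states defect forever, which contradicts forgiveness.

**ii)** Let agent $i$ defect forever. By (3), every other agent defects infinitely often. Let $k$ be at distance $r=\lfloor N/2\rfloor$ from $i$, and choose a round $t\ge r$ in which $k$ defects.

From round $t-r+1$, let $i$ follow the rule, starting from any state. This change cannot affect $k$ until after round $t$. We obtain a play without a deviator that has a defection in its round $r-1$.

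**iii)** The other agents, numbered $1,\dots,N-1$ along the ring, form a finite autonomous system. It eventually has some period $p$. By (3), each of them defects at least once per period.

There are $N-2$ adjacent pairs among these agents, and a pair has at most $Q^{2p}$ possible histories over a fixed period. If $N-2>3Q^{2p}$, then four pairs have the same history. Two of them, $(k,k+1)$ and $(k',k'+1)$, satisfy $k'-k\ge3$.

Join agents $k+1,\dots,k'$ into a ring. Each sees exactly what it saw before. The new ring therefore has a periodic play with recurring defection and no deviator, which contradicts forgiveness. ∎
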